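# Necessity of frequency weights in regularized multi-task SVM models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Fang, Lu and Gao weight the penalty of each task in the multi-task SVM (M-SVM) by its sampling frequency. This paper asks which weights keep a task Bayes risk consistent whatever the other tasks are. For a fixed Gaussian kernel on $[0,1]^d$, we give a necessary and sufficient condition on arbitrary bounded weights and arbitrary sample sizes. The frequency weights lie exactly on its boundary. Suppose that a task owns $m\to\infty$ of the $N$ samples and that the weights are proportional to the $\gamma$-th powers of the frequencies. For $\gamma<1$, which includes the original model of Evgeniou and Pontil, consistency is guaranteed if and only if $m$ is of order $N$. For $\gamma\ge1$, it is guaranteed if and only if $m\gg(\log N/\log\log N)^d$. Below the latter threshold, a noisy task cannot be rescued by any choice of the other tasks, not even by copies of itself.

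## I. Introduction

Multi-task learning (MTL) is most attractive when some tasks have far fewer data than others. A standard method is the M-SVM of Evgeniou and Pontil [2], which writes each classifier as a shared function plus an individual part and penalizes all individual parts equally. Chen et al. [1] made each penalty proportional to the sampling frequency of the task, in order to emphasize frequent tasks. They proved Bayes risk consistency for fixed positive frequencies. In that regime the two weightings differ only by constants.

Much is known about other aspects of MTL. Baxter [3] and Maurer et al. [4] obtained bounds that improve with the number of tasks, and Zakerinia and Lampert [5] treated unequal sample sizes. Duan and Wang [6] and Kim [7] designed penalties that protect a task from unrelated ones in parametric models. Tian et al. [8] proved lower bounds for regularized estimators with contaminated tasks. Hanneke and Kpotufe [9] showed that optimal rates cannot in general be reached adaptively.

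For one task, Steinwart [10] and Hamm and Steinwart [11] gave sufficient conditions on the regularization of Gaussian SVMs. Inconsistency caused by overfitting has been proved for regression losses in Sobolev spaces [12]–[14], and derived for the Gaussian kernel under a universality ansatz [15].

These works do not say how a task must be weighted against the others. We answer that question for M-SVM, and find exactly two ways to fail. If the weight is too large, the task inherits fine detail from another task and cannot remove it. If the weight is too small, the task fits its own label noise, and no shared function prevents this. The frequency weights of [1] are, up to constants, the largest that avoid the first failure.

Section II introduces the model. Section III states the characterization, and Section IV applies it to three cases. Sections V and VI contain the discussion and conclusions. The longer proofs are in the appendix.

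## II. Method

### A. Problem settings and notations

Let $X=[0,1]^d$ and $Y=\{-1,1\}$. Task $t\in\{1,\dots,T\}$ has $m_t\ge1$ samples $(x_{it},y_{it})$ from a distribution $P_t$, and all samples are independent. The sizes are arbitrary functions of their sum $N\to\infty$. The random sampling of [1] is recovered by conditioning on the sizes.

Write $\eta_t(x)=P_t(y=1\mid x)$, and let $f_t^*=\operatorname{sgn}(2\eta_t-1)$ be the Bayes rule. Let $\mathcal R_t$ be the misclassification error. Let $\mathcal E_t$ and $\mathcal E_{z,t}$ be the expected and empirical means of $\ell(yf(x))$, where $\ell(v)=(1-v)_+$. We call $P_t$ **noisy** if its marginal has a bounded density and $\eta_t\notin\{0,\frac12,1\}$ almost surely.

The kernel is $K(x,x')=\exp(-|x-x'|^2/2\sigma^2)$, with $\sigma$ fixed. Its reproducing kernel Hilbert space is $\mathcal H_K$, and $K_x=K(x,\cdot)$. Each $f\in\mathcal H_K$ satisfies $\|f\|_\infty\le\|f\|_K$, and its first and second derivatives are bounded by $C\|f\|_K$.

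### B. M-SVM with general weights

Fix $\lambda_2>0$. Let the weights $\mu_t>0$ depend on $N$ and be bounded above. With $f_t=f_0+g_t$, M-SVM solves

$$\min_{f_0,g_1,\dots,g_T\in\mathcal H_K}\ \sum_{t=1}^T\sum_{i=1}^{m_t}\ell\big(y_{it}f_t(x_{it})\big)+\sum_{t=1}^T\mu_t\|g_t\|_K^2+\lambda_2\|f_0\|_K^2. \tag{1}$$

The **equal weights** $\mu_t=\lambda_1/T$ give the model of [2]. The **frequency weights** $\mu_t=\lambda_1m_t/N$ give the model of [1].

From now on $f_0,g_t,f_t$ denote the unique solution. It satisfies

$$2\mu_tg_t=\sum_i\alpha_{it}y_{it}K_{x_{it}},\qquad \lambda_2f_0=\sum_s\mu_sg_s. \tag{2}$$

Here $\alpha_{it}\in[0,1]$ equals $1$ if $y_{it}f_t(x_{it})<1$, and equals $0$ if $y_{it}f_t(x_{it})>1$.

Put $\Delta_t=\mathbb E\,\mathcal R_t(\operatorname{sgn}f_t)-\mathcal R_t(f_t^*)$. Task $t$ is **reliable** if $\Delta_t\to0$ for every fixed choice of $P_1,\dots,P_T$. Let $\nu_t=m_t/\mu_t$, and define the **interaction index**

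$$\mathcal I_t=\sum_{s=1}^T\sqrt{\frac{\mu_s\mu_tm_s}{m_t}}.$$

Let $\hat f_t$ be the single-task minimizer of $\mathcal E_{z,t}(f)+\|f\|_K^2/\nu_t$.

**Lemma 1.** *For all data,*
$$\|f_t-\hat f_t\|_K\le\|f_0\|_K,\qquad \lambda_2\|f_0\|_K\le\sum_s\mu_s\|\hat f_s\|_K\le\mathcal I_t\sqrt{\nu_t}.$$

*Proof.* The function $f_t$ minimizes $\mathcal E_{z,t}(f)+\|f-f_0\|_K^2/\nu_t$. Proximal maps are nonexpansive, which gives the first inequality. Inserting it into $(\lambda_2+\sum_s\mu_s)f_0=\sum_s\mu_sf_s$ gives the second. Comparison with the zero function gives $\|\hat f_s\|_K^2\le\nu_s$, and hence the third. ∎

## III. Asymptotic Performance of the Weighted M-SVM

### A. Error analysis

We first give an upper bound. Let $D(\nu)=(\log\nu/\log\log\nu)^d$ for $\nu\ge e^e$, and $D(\nu)=e^d$ otherwise. This scale is familiar from the covering numbers of $\mathcal H_K$ [16]. Define

$$\mathcal A_s(\nu)=\inf_{h\in\mathcal H_K}\Big\{\mathcal E_s(h)-\mathcal E_s(f_s^*)+\frac{\|h\|_K^2}{\nu}\Big\},\qquad 
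\epsilon_s=\min\Big\{1,\ \sqrt{\frac{D(\nu_s)}{m_s}}+\frac1{\nu_s}+\mathcal A_s(\nu_s)\Big\}.$$

Since $K$ is universal, $\mathcal A_s(\nu)\to0$ as $\nu\to\infty$.

**Lemma 2.** *If $\mathcal I_t\le B$, then*
$$\Delta_t\le C\epsilon_t+C\Big(\sum_s\sqrt{\epsilon_s\mu_sm_s/\nu_t}\Big)^2,$$
*where $C$ depends only on $B$, $\lambda_2$ and $K$.*

The next two lemmas describe the two ways to fail.

**Lemma 3.** *Let $T$ be fixed, $m_t\to\infty$ and $\limsup\mathcal I_t=\infty$. Then there are distributions $P_1,\dots,P_T$, independent of $N$, with $\eta_t\equiv3/5$ and $\limsup\Delta_t\ge1/10$.*

**Lemma 4.** *Let $P$ be noisy and let $a,B>0$. There are $c,m_*>0$, depending only on $P,a,B,\lambda_2,K$, such that $\Delta_t\ge c$ whenever*
$$P_t=P,\qquad m_t\ge m_*,\qquad\mathcal I_t\le B,\qquad\log(1/\mu_t)\ge a\,m_t^{1/d}\log m_t.$$
*This holds for every $T\ge2$ and every fixed realization of the data of the other tasks.*

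Together they yield the main result.

**Theorem 1.** *Let $T\ge2$ be fixed and $m_t\to\infty$. Task $t$ is reliable if and only if*

$$\text{(C1)}\quad\mathcal I_t=O(1)\qquad\text{and}\qquad\text{(C2)}\quad\log(1/\mu_t)=o\big(m_t^{1/d}\log m_t\big).$$

*If (C1) holds and (C2) fails, then $\limsup\Delta_t>0$ for every noisy $P_t$ and every choice of the other distributions.*

*Proof.* Necessity and the last assertion follow from Lemmas 3 and 4.

For sufficiency, note that $\nu_t\to\infty$. Since $v/\log v$ is eventually increasing,

$$\text{(C2)}\iff\log\nu_t=o(m_t^{1/d}\log m_t)\iff D(\nu_t)=o(m_t). \tag{3}$$

Thus $\epsilon_t\to0$. By Lemma 2, it remains to show that $\epsilon_s\mu_sm_s/\nu_t\to0$ for each $s$. This is clear along a subsequence where $\mu_sm_s$ is bounded. Along a subsequence where $\mu_sm_s\to\infty$, we have $m_s,\nu_s\to\infty$ and eventually $\nu_s\le m_s^2$. Hence $\epsilon_s\to0$, while $\mu_sm_s/\nu_t\le\mathcal I_t^2$ is bounded. ∎

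**Corollary.** *In Theorem 1, suppose that some task with a sample size of order $N$ has a weight of order one. Then task $t$ is reliable if and only if*

$$\exp\big(-o(m_t^{1/d}\log m_t)\big)\ \le\ \mu_t\ \le\ O(m_t/N). \tag{4}$$

*Such a weight exists if and only if $m_t/D(N)\to\infty$, and in that case the frequency weight is one.*

*Proof.* Here $\mathcal I_t\asymp\sqrt{\mu_tN/m_t}$, which gives (4). The two bounds are compatible exactly when $\log N=o(m_t^{1/d}\log m_t)$. As in (3), this means $D(N)=o(m_t)$. ∎

### B. Important remarks

*1) The frequency weights are extremal.* They give $\mathcal I_t=\lambda_1$ for all $t$, all $T$ and all sample sizes. Any weights with total $\lambda_1$ satisfy
$$\max_t\mathcal I_t=\sum_s\mu_s\sqrt{\nu_s/\min_t\nu_t}\ge\lambda_1.$$
Equality forces all $\nu_s$ to agree. So the frequency weights are the unique minimizers of the largest interaction index.

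*2) Task interaction need not vanish.* Chen et al. [1] argue that interaction disappears because the empirical loss eventually dominates the penalties. That reasoning needs the frequencies to stay positive. In Lemma 3 the penalty per sample, $\mu_t/m_t$, tends to zero, but the shared function grows fast enough to offset it.

*3) Why is Lemma 4 not a statement about capacity?* A classifier can fit every noisy label and still be consistent, by changing sign only on tiny sets. Moreover, the shared function may have norm of order $\sqrt N$, which is not controlled by $m_t$. The proof removes the shared function by comparing two independent training runs.

## IV. Case Studies

### A. Powers of the frequency

Let $\mu_s=\lambda_1(m_s/N)^\gamma$ for all $s$, with $T$ fixed and $m_t\to\infty$. The Corollary gives a jump at the exponent chosen in [1].

| Exponent | Task $t$ is reliable if and only if |
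|---|---|
| $0\le\gamma<1$ | $\liminf m_t/N>0$ |
| $\gamma\ge1$ | $m_t/(\log N/\log\log N)^d\to\infty$ |

For example, equal weights can fail on a task with $N/\log\log N$ samples. Frequency weights never fail on a task with $(\log N)^d$ samples.

### B. An explicit failure of equal weights

Let $d=1$, $T=2$ and $\mu_1=\mu_2=\lambda_1/2$, with uniform inputs. Let $\eta_1\equiv1/4$, and give task 2 the labels $\operatorname{sgn}(x-\frac12)$. We show that $\liminf\Delta_1>0$ if $m_1=o(R)$, where $R=N^{1/3}$. The statements below hold with probability tending to one.

Take $f_0=g_1=0$ and $g_2=R(x-\frac12)e^{(1-x^2)/2\sigma^2}$ in (1). This shows that the minimum is at most $C_1R^2$, so $\|f_2\|_K\le CR$. For a large constant $C_2$, each of the two intervals of length $C_2/R$ adjacent to $\frac12$ holds more than $2C_1R^2$ samples of task 2. Each therefore holds a sample with $yf_2(x)>\frac12$.

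Between these two samples, $f_2$ vanishes somewhere and has slope at least $R/(2C_2)$ somewhere. Since $|f_2''|\le CR$, we get $f_2\ge cR$ on a fixed interval. By (2), $f_1$ differs from a fixed positive multiple of $f_2$ by $O(\|g_1\|_K)=O(m_1)$. So $f_1$ is positive on that interval, whereas $f_1^*=-1$.

### C. Many identical tasks

Let $T\ge2$ tasks have the same noisy distribution and $m\to\infty$ samples each, where $T$ may grow. The models of [1] and [2] then coincide, $\mathcal I_t=\lambda_1$, and all $\epsilon_s$ are equal. The constants in Lemmas 2 and 4 do not depend on $T$. Hence
$$\Delta_t\to0\iff\log T=o(m^{1/d}\log m).$$
With $\lambda_1$ and $\lambda_2$ fixed, too many perfectly related tasks destroy consistency.

## V. Discussion

The distributions in Lemma 3 come from a category argument and need not have densities. Section IV-B shows that simple tasks also fail, but only for a wider gap between the sample sizes. We do not determine the upper end of (4) under smoothness assumptions.

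The proof of Lemma 3 uses only derivative bounds and finite Hermite interpolation in $\mathcal H_K$, so it is not tied to the Gaussian kernel. The scale in (C2) is specific to that kernel. Varying bandwidths and data-dependent weights are not covered, and the constants in Lemma 4 are not explicit.

## VI. Conclusions

We characterized the bounded task weights for which the Gaussian M-SVM is Bayes risk consistent on a given task, whatever the other tasks are. The frequency weights of [1] are the largest safe ones. Compared with equal weights, they reduce the data that a task needs from a fixed fraction of $N$ to a power of $\log N$. No weighting does better while a frequent task keeps a weight of order one.

## Appendix

### A. Standard facts

Constants $C,c>0$ do not depend on the sample sizes, and "whp" means with probability tending to one. Let $\mathcal P_n$ be the polynomials of total degree at most $n$. Let $w(x)=e^{-|x|^2/2\sigma^2}$ and $w_0=\min_Xw$. Supremum norms are over $X$, and $|E|$ is the volume of a set $E\subset X$.

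**(F1)** The functions $wx^\beta/(\sigma^{|\beta|}\sqrt{\beta!})$ form an orthonormal basis of $\mathcal H_K$ [17]. The absolute coefficients of $p\in\mathcal P_n$ sum to at most $C^n\|p\|_\infty$, so
$$\|wp\|_K\le(C\sqrt n)^n\|p\|_\infty\qquad(n\ge1).$$
Truncating the expansion of $f\in\mathcal H_K$ and applying Cauchy–Schwarz gives $p\in\mathcal P_n$ with
$$\|f-wp\|_\infty\le(C/\sqrt n)^n\|f\|_K.$$

**(F2)** If $p\in\mathcal P_n$ and $E\subset X$ has positive volume, then $\|p\|_\infty\le(4d/|E|)^n\sup_E|p|$. This is the Remez inequality of [18].

**(F3)** Over a class of sets of VC dimension $v$, the largest deviation of empirical frequencies from probabilities has mean at most $C\sqrt{v/m}$. It is within $o(1)$ of its mean whp. The positivity sets of a $v$-dimensional function space have VC dimension at most $v$ [19].

### B. Proofs

**The proof of Lemma 2.** Let $\pi$ denote clipping to $[-1,1]$, and put $B'=1+B/\lambda_2$. For large $\nu$, apply (F1) with $n=\lceil4\log\nu/\log\log\nu\rceil$. Every $f$ with $\|f\|_K\le B'\sqrt\nu$ is then uniformly within $1/\nu$ of $w\mathcal P_n$, a space of dimension at most $CD(\nu)$. Since $\ell(y\pi f(x))=\int_{-1}^1\mathbf 1\{yf(x)<\tau\}\,d\tau$, (F3) gives

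$$\mathbb E\sup_{\|f\|_K\le B'\sqrt\nu}|\mathcal E_s(\pi f)-\mathcal E_{z,s}(\pi f)|\le C\big(\sqrt{D(\nu)/m_s}+1/\nu\big). \tag{A.1}$$

For bounded $\nu$ this is trivial.

Clipping does not increase the hinge loss, and $f_s^*$ minimizes $\mathcal E_s$. Comparing $\hat f_s$ with any fixed $h$ and using (A.1) therefore gives $\mathbb E\|\hat f_s\|_K^2\le C\nu_s\epsilon_s$. By Lemma 1 and Minkowski's inequality,
$$(\mathbb E\|f_0\|_K^2)^{1/2}\le C\sum_s\sqrt{\epsilon_s\mu_sm_s}.$$

Lemma 1 also gives $\|f_t\|_K\le B'\sqrt{\nu_t}$. For every $h$, optimality gives
$$\mathcal E_{z,t}(\pi f_t)\le\mathcal E_{z,t}(h)+2(\|h\|_K^2+\|f_0\|_K^2)/\nu_t.$$
Take expectations, apply (A.1), and minimize over $h$. The result follows because the excess misclassification error of $\pi f_t$ is at most its excess hinge risk [20]. ∎

**The proof of Lemma 3.** We use a category argument, as Freedman [21] did for Bayes estimates. Continuity of SVMs under weak convergence, and its conflict with consistency, was studied by Hable and Christmann [22].

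The term $s=t$ of $\mathcal I_t$ is bounded. After relabeling and passing to a subsequence, we may assume that $t=1$ and $\mu_2m_2/\nu_1\to\infty$. Let each task $s\ge3$ be the point mass at $(a_0,1)$, where $a_0=0$. Let $P_1$ have marginal $\rho$ and $\eta_1\equiv3/5$. Define
$$F_N(\rho,P_2)=\mathbb E\,\rho\{f_1<0\}.$$
Then $\Delta_1\ge F_N/5$.

The pairs $(\rho,P_2)$ form a compact metrizable space under weak convergence. By strong convexity, $f_1(x)$ is continuous in the data and in $x$. So $F_N$ is the product measure of an open set, and is lower semicontinuous. Hence the sets
$$U_j=\{F_N>1/2-1/j\text{ for some }N\ge j\}$$
are open. By Baire's theorem, it suffices to show that each is dense.

*Step 1: the perturbation.* Let $\rho=\sum_{l=1}^n\rho_l\delta_{a_l}$ have distinct interior atoms with $\rho_l>0$. Let $P_2$ have finitely many atoms, whose inputs differ from one another and from $a_0,\dots,a_n$. Such pairs are dense. Constants below may depend on the pair.

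Choose $M\to\infty$ so slowly that $M=o(\nu_1)$ and $M^3=o(\mu_2m_2/\nu_1)$. Put
$$r_1=\nu_1^{-1/2},\qquad r_2=\mu_2r_1/M,$$
and let $\mathbf e$ be the first coordinate vector. In $\rho$, move half of each atom $a_l$ to $a_l+r_1\mathbf e$. Multiply $P_2$ by $1-1/M$, and spread the mass $1/M$ evenly over
$$(a_l,-1),\quad(a_l+r_2\mathbf e,+1),\qquad0\le l\le n.$$
The perturbed pairs converge weakly to the original pair. It suffices to show that under them $f_1(a_l)\le-1$ whp for every $l\ge1$.

*Step 2: $f_2$ is steep.* Fix $\phi,\phi_1\in\mathcal H_K$ with $\phi(a_l)=0$, $\partial_{\mathbf e}\phi(a_l)=3$ and $\phi_1(a_l)=1$ for $0\le l\le n$, and with $\phi(x)=y$ at the original atoms of $P_2$. For large $N$, the function $\phi/r_2-\phi_1$ has zero loss on task 2 and norm at most $C/r_2$.

Thus $\|\hat f_2\|_K\le C/r_2$. Also $\|\hat f_1\|_K\le1/r_1$, and $\|\hat f_s\|_K\le1$ for $s\ge3$. Lemma 1 gives $\|f_0\|_K+\|f_2\|_K\le C/r_2$. Comparing $f_2$ with $\phi/r_2-\phi_1$ bounds the total loss of task 2 by
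$$C\mu_2/r_2^2=CM^2\nu_1/\mu_2=o(m_2/M).$$

Each new atom of task 2 is sampled at least $cm_2/M$ times whp. Hence $f_2(a_l)\le-\frac12$ and $f_2(a_l+r_2\mathbf e)\ge\frac12$. Between these points, $f_2$ has a zero and a point of slope at least $1/r_2$. Its first two derivatives are $O(1/r_2)$, so its slope lies in $[1/(2r_2),C/r_2]$ on the whole segment $[a_l,a_l+r_1\mathbf e]$.

Put $\tilde f=\mu_2f_2/(\lambda_2+\mu_2)$. Then $|\tilde f(a_l)|\le C$ and

$$cM\le\tilde f(a_l+r_1\mathbf e)-\tilde f(a_l)\le CM. \tag{A.2}$$

*Step 3: $f_1$ inherits the slope.* With $f_2$ held fixed,
$$\mu_2\|f_2-f_0\|_K^2+\lambda_2\|f_0\|_K^2=(\lambda_2+\mu_2)\|f_0-\tilde f\|_K^2+\text{const}.$$
Compare the solution with the choice $f_0=f_1=\tilde f$ and $f_s=\tilde f+CK_{a_0}$ for $s\ge3$. This gives
$$\mu_1\|g_1\|_K^2+\lambda_2\|f_0-\tilde f\|_K^2\le Cm_1M.$$
So $\|g_1\|_K$ and $\|f_1-\tilde f\|_K$ are $O(\sqrt{M\nu_1})$. By (A.2),
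$$f_1(a_l+r_1\mathbf e)-f_1(a_l)\ge cM-C\sqrt M>2.$$

*Step 4: the sign is wrong.* Fix $l\ge1$, and take $\psi\in\mathcal H_K$ equal to $1$ at $a_l$ and to $0$ at the other $a_j$. By (2),
$$\frac1{m_1}\sum_i\alpha_{i1}y_{i1}\psi(x_{i1})=\frac2{\nu_1}\langle g_1,\psi\rangle_K=O(\sqrt{M/\nu_1})=o(1).$$
Suppose that $f_1(a_l)>-1$. Then $f_1(a_l+r_1\mathbf e)>1$. All negative samples at these two points have $\alpha=1$, and all positive samples at the second point have $\alpha=0$. By the law of large numbers, the left side is at most $\rho_l(\frac3{10}-\frac25)+o(1)$ whp. This is a contradiction. ∎

The proof of Lemma 4 needs four auxiliary lemmas. Fix a noisy $P$ whose marginal $P_X$ has density at most $\bar\rho$. The first lemma interpolates on all subsets of a sample at once.

**Lemma A.1.** *There is $C_0=C_0(d)$ such that $2m$ independent points from $P_X$ have the following property whp. For each subset $S$, of size $s$, and each $z\in S$, there is a polynomial equal to $1$ at $z$ and to $0$ on $S\setminus\{z\}$, with degree at most $C_0s^{1/d}$ and supremum norm at most $m^{C_0s^{1/d}}$.*

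*Proof.* We call these Lagrange polynomials. Let $n_s=d\lceil s^{1/d}\rceil$, so that $\dim\mathcal P_{n_s}>s$. Take an ordered list of $s$ distinct sample indices. For each position, choose by a fixed measurable rule a polynomial in $\mathcal P_{n_s}$ of norm one that vanishes at the earlier points. Call the position bad if this polynomial has modulus below $m^{-9n_s}$ at the current point.

By (F2), this has conditional probability at most $4d\bar\rho m^{-9}\le m^{-8}$. So the probability that some list has at least a quarter of its positions bad is at most
$$\sum_{s\ge1}(2m)^s2^sm^{-2s}=o(1).$$

Outside that event, list $S$ in one order and in the reverse order. More than half of its points are good in both lists. For each such point $z$, the normalized product of its two polynomials is a Lagrange polynomial $L_z$, of degree at most $2n_s$ and norm at most $m^{18n_s}$.

Apply induction to the remaining points. If $L$ is a Lagrange polynomial for them, then $L-\sum_{z\text{ good}}L(z)L_z$ is one for $S$. The norm bounds thus satisfy $A_s\le m^{20n_s}A_{\lfloor s/2\rfloor}$, with $A_0=1$. Since $n_s\le2ds^{1/d}$, the exponents are bounded by a geometric series. ∎

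The second lemma is a polynomial version of a local growth estimate of Donnelly and Fefferman [23].

**Lemma A.2.** *Given $\gamma,R>0$, there is $C$ such that, for all $p\in\mathcal P_n$ and $0<r\le R/n$,*
$$\sup_{x+[-r,r]^d}\big(|p|+r|\nabla p|\big)\le C|p(x)|$$
*for all $x\in X$ outside a set of volume at most $\gamma$.*

*Proof.* Fix $\gamma'>0$. Let $q\ne0$ be a real polynomial in one variable, of degree at most $2n$, with roots $\zeta$. The function $q'/q$ is a multiple of the Hilbert transform of a positive measure of mass at most $2n$: take a point mass for each real root and a Poisson kernel for each other root. The weak type inequality [24] gives $|q'/q|\le Cn/\gamma'$ outside a set of length $\gamma'$.

Remove intervals of radius $\gamma'/n$ around the points $\operatorname{Re}\zeta$, integrate, and apply Markov's inequality. This gives $\sum_\zeta|x-\zeta|^{-2}\le C(n/\gamma')^2$ outside a set of length $C\gamma'$. Since $\log|1+z|\le\operatorname{Re}z+|z|^2/2$,
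$$\log\frac{|q(x+v)|}{|q(x)|}\le v\frac{q'(x)}{q(x)}+\frac{v^2}2\sum_\zeta|x-\zeta|^{-2}.$$
Hence $r|q'(x)|+\sup_{|v|\le r}|q(x+v)|\le C_{\gamma',R}|q(x)|$ outside a set of length $C\gamma'$. By Fubini's theorem, the same holds in each coordinate direction on $X$.

Apply this to the $\partial^\beta p$ with $|\beta|\le d$, and to the polynomials
$$G_0=\sum_{|\beta|\le d+1}r^{2|\beta|}(\partial^\beta p)^2,\qquad G_l(x)=\frac1{2r}\int_{-r}^rG_{l-1}(x+v\mathbf e_l)\,dv.$$
For small $\gamma'$ we obtain $G_d\le CG_0\le C'p^2$ outside a set of volume $\gamma$. The Sobolev embedding $H^{d+1}\subset C^1$ on the rescaled cube finishes the proof. ∎

**Notation for the remaining proofs.** Consider any sequence of problems satisfying the hypotheses of Lemma 4, with $m=m_t\to\infty$ and with the data of the other tasks nonrandom. Drop the index $t$, and put
$$k=m^{1/d},\qquad\Lambda=m^k.$$
For fixed $\theta>0$ and $n=\lfloor\theta k\rfloor$, the two factors in (F1) are eventually at most $\Lambda^\theta$ and $\Lambda^{-\theta/(3d)}$. Since $\mu\le\Lambda^{-a}$, Lemma 1 gives

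$$\mu\|g\|_K\le C\sqrt{\mu m}\le\Lambda^{-a/3}. \tag{A.3}$$

Let $\Phi(f_0)$ be the part of (1) that does not involve this task, minimized over the other $g_s$. Then $\Phi-\lambda_2\|\cdot\|_K^2$ is convex, and $2\mu g\in\partial\Phi(f_0)$. So $f_0$ lies within $\mu\|g\|_K/\lambda_2$ of the nonrandom minimizer of $\Phi$.

Primes refer to a second run with an independent sample for this task. By (A.3), the function $u=g-g'$ satisfies

$$\|u-(f-f')\|_\infty\to0\quad\text{uniformly in both samples}. \tag{A.4}$$

A sample is called **flipped** if $y_i\ne f^*(x_i)$.

We also need bump polynomials. Given $\theta\in(0,1)$, let $n$ be the largest odd integer at most $\theta k/(2d)$. With $\mathsf T_n$ the Chebyshev polynomial, put
$$\psi_z(x)=\prod_{l=1}^d\Big(\frac{\mathsf T_n(x_l-z_l)}{n(x_l-z_l)}\Big)^2\in\mathcal P_{\theta k},\qquad z\in X.$$
From $|\mathsf T_n(v)|=|\sin(n\arcsin v)|$ we get $0\le\psi_z\le1=\psi_z(z)$ on $X$, and $\psi_z\ge3^{-d}$ where $|x-z|_\infty\le1/k$. We also get

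$$\int_X\psi_z\le\frac Cm,\qquad\int_{X\cap\{|x-z|_\infty>R/k\}}\psi_z\le\frac C{Rm}. \tag{A.5}$$

The third lemma shows that $f$ cannot have a large correct margin almost everywhere.

**Lemma A.3.** $\liminf\mathbb E\,P_X(f^*f\le1)>0$.

*Proof.* Suppose that $\varepsilon_m=\mathbb E\,P_X(f^*f\le1)\to0$ along a subsequence. Let $\mathcal R^*>0$ be the Bayes error. By (F3), fix $\theta_0>0$ so small that whp, in both samples, all sets

$$\{y\ne f^*(x),\ \pm f^*wp(x)>\tau\},\qquad p\in\mathcal P_{\theta_0k},\ \tau\in\mathbb R, \tag{A.6}$$

have frequency within $\mathcal R^*/8$ of their probability. Put $a'=\theta_0/(4d)$ and $\theta=\min(a,a',1)/20$. Define $\delta$ by $C_0(3\delta)^{1/d}=\theta$. By Lemma A.1, whp every set of at most $3\delta m$ inputs has Lagrange polynomials of degree at most $\theta k$ and norm at most $\Lambda^\theta$.

*Step 1: few support vectors are unflipped.* We use the leave-one-out argument for support vectors [25]. Add one sample, keep the weights, and call the new solution $f^+$. If the new sample has margin above $1$ under $f$, then $f^+=f$.

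Let $Z$ and $Z^+$ count the unflipped samples of margin at most $1$ in the two problems. Exchangeability gives $\mathbb EZ^+\le(m+1)\varepsilon_m$. The new sample is unflipped with probability at least $\frac12$, so
$$\tfrac12\mathbb P(Z>cm)\le\mathbb P(Z^+>cm)+\varepsilon_m\to0\qquad\text{for every }c>0.$$

By approximating $2f^*$ slowly in $L^1(P_X)$, choose nonrandom polynomials $\phi$ of degree $o(k)$ with $\|\phi\|_\infty\le m$ and $P_X(f^*\phi<1)\to0$. Let $S$ consist of the samples counted by $Z$ and those with $f^*\phi(x_i)<1$. Then $|S|/m\to0$ in probability.

Write $g=\sum_ic_iK_{x_i}$ with $c_i=\alpha_iy_i/(2\mu)$. Then
$$-c_i\phi(x_i)\ge|c_i|\qquad(i\notin S).$$
The same holds for the second run, with $S'$ and $c_i'$.

*Step 2: all labels are fitted.* Let $v=\sum_iv_iK_{z_i}$ be a sum over the $2m$ inputs. Suppose that $-v_i\phi(z_i)\ge|v_i|$ outside a set $I$ of at most $2\delta m$ indices. We claim that

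$$\max_i|v_i|\le\Lambda^{6\theta}\|v\|_K. \tag{A.7}$$

For $j\notin I$, let $L$ be the Lagrange polynomial of $j$ in $I\cup\{j\}$. By (F1),
$$w_0|v_j|\le-\langle v,w\phi L^2\rangle_K\le\Lambda^{4\theta+o(1)}\|v\|_K.$$
For $j\in I$, pair $v$ with $wL$, where $L$ is the Lagrange polynomial of $j$ in $I$. This gives $w_0|v_j|\le(\Lambda^{2\theta}+2m\Lambda^{5\theta+o(1)})\|v\|_K$, which proves (A.7).

Take $v=g$. By (A.3), $\alpha_i\le2\Lambda^{6\theta-a/3}<1$. So whp every sample has margin at least $1$ in its own run.

*Step 3: the two runs nearly agree.* Let $M=\max_i\max(|c_i|,|c_i'|)$. At the flipped points of the first sample, $f^*f\le-1$. By independence, $f^*f'>1$ at all but $o(m)$ of them whp, and there $f^*u<0$ by (A.4). In particular $M>0$. Symmetrically, $f^*u>0$ at all but $o(m)$ flipped points of the second sample.

Choose $p\in\mathcal P_{\theta_0k}$ with $\|u-wp\|_\infty\le\tau$, where $\tau=\Lambda^{-\theta_0/(3d)}\|u\|_K$. Each of the two sets in (A.6) has frequency $o(1)$ in one of the samples, so each has probability at most $\mathcal R^*/4$. Hence $P_X(|wp|\le\tau)\ge\mathcal R^*/2$, and (F2) gives $\|u\|_\infty\le C^k\tau$. The reproducing property gives $\|u\|_K^2\le2mM\|u\|_\infty$. Therefore, whp,

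$$\|u\|_K\le\Lambda^{-a'}M. \tag{A.8}$$

*Step 4: many coefficients are large.* Let $J=\{i:|c_i'|\ge\Lambda^{-7\theta}M\}$. If $|J|\le\delta m$, apply (A.7) to $g-\sum_{i\in J}c_i'K_{x_i'}$ with $I=S\cup J$. It yields
$$M\le\Lambda^{6\theta}(\Lambda^{-a'}+m\Lambda^{-7\theta})M<M.$$
So $|J|>\delta m$ whp.

*Step 5: normalizing the coefficients.* We use leverage scores, also known as Christoffel weights. Put $b_i=-c_iw(x_i)\phi(x_i)$, define $b_i'$ likewise, and let $s=\lfloor\delta m/2\rfloor$.

Let $\mathcal G'$ be the event that $|S'|\le s$, that at least $s$ of the $c_i'$ outside $S'$ are nonzero, and that the conclusion of Lemma A.1 holds within the second sample. It depends only on that sample and holds whp.

On $\mathcal G'$, let $J'$ index the $s$ largest $|c_i'|$ outside $S'$. Let $V$ be spanned by the Lagrange polynomials of the points of $J'$ in $J'\cup S'$, chosen from the second sample alone. Give $V$ the inner product
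$$[p,q]=\sum_ib_i'p(x_i')q(x_i').$$
For an orthonormal basis $(p_l)$, put $\omega_j=b_j'\sum_lp_l(x_j')^2$. Then $0\le\omega_j\le1$ and $\sum_j\omega_j=s$. So at least $s/2$ indices have $\omega_j\ge\beta$, where $\beta=\delta/5$. Call these indices heavy.

By Step 4, $J'\subset J$ whp. Lagrange expansion then gives $\|p\|_\infty^2\le\Lambda^{10\theta}[p,p]/M$ on $V$. By (A.8) and (F1), every $q\in\mathcal P_{3\theta k}$ with $\|q\|_\infty\le m\Lambda^{10\theta}/M$ satisfies

$$\Big|\sum_ib_iq(x_i)-\sum_ib_i'q(x_i')\Big|=|\langle u,w\phi q\rangle_K|\le m^2\Lambda^{14\theta-a'}=o(1). \tag{A.9}$$

Let $V_0\subset V$ consist of the polynomials that also vanish on $S$. Let $G$ be the sum of squares of an orthonormal basis of $V_0$. For a unit vector $p\in V_0$, the terms $b_ip(x_i)^2$ are nonnegative, and by (A.9) their sum is at most $2$. Maximizing over $p$ gives $b_iG(x_i)\le2$ for each $i$.

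The numbers $\omega_j-b_j'G(x_j')$ are nonnegative and sum to $\dim V-\dim V_0\le|S|$. Thus all but $2|S|/\beta$ heavy indices have $b_j'G(x_j')\ge\beta/2$. For these, (A.9) with $q=G\psi_{x_j'}$ gives
$$\beta/2\le2\sum_i\psi_{x_j'}(x_i)+o(1).$$
Let $H$ count the heavy indices with $\sum_i\psi_{x_j'}(x_i)<\beta/5$, and set $H=0$ off $\mathcal G'$. We have shown that $H\le2|S|/\beta$ whp, so $\mathbb EH=o(m)$.

*Step 6: the first sample has holes.* Fix $z\in X$. With probability at least $(1-\bar\rho(2R)^d/m)^m$, no $x_i$ satisfies $|x_i-z|_\infty\le R/k$. Given this event, $\sum_i\psi_z(x_i)$ has mean at most $C/R$ by (A.5). For a large fixed $R$, it follows that
$$\mathbb P\Big(\sum_i\psi_z(x_i)<\beta/5\Big)\ge c\quad\text{uniformly in }z.$$
The heavy points are independent of the first sample. So $\mathbb EH\ge c\,\mathbb P(\mathcal G')s/2$, which contradicts Step 5. ∎

For an integer $R$, cut $X$ into **cells** of side $r=1/\lceil k/R\rceil$. A cell is **marked** if it contains a point of the first sample with $f^*f(x_i)\le-1$. The last auxiliary lemma shows that most cells are marked.

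**Lemma A.4.** *For every $\gamma>0$ there is $R$ such that, for large $m$, the unmarked cells have expected total $P_X$-mass at most $\gamma$.*

*Proof.* Let $W(A)=P(x\in A,\ y\ne f^*(x))$. Since $P_X\ll W$, there is $\kappa>0$ such that the cells with $W(Q)<\kappa|Q|$ have total $P_X$-mass at most $\gamma/4$. In any other cell $Q$, one label $y_Q$ carries at least half of $W(Q)$.

Cut $Q$ into $R^d$ equal cubes $q$, whose side lies between $1/(2k)$ and $1/k$. A fraction at least $\kappa/(4\bar\rho)$ of them satisfy
$$P(x\in q,\ y=y_Q\ne f^*(x))\ge\kappa|q|/4.$$
The sample counts in these sets are asymptotically independent Poisson variables with means bounded below, uniformly in $Q$. Given $L$, we can therefore choose $R$ so that some count is at least $L$ with probability at least $1-\gamma/4$. Let $z$ be the center of the first such cube.

Use $\psi_z$ with $\theta=\min(a,1)/4$. Condition on the samples with label $y_Q$, which determine $z$. The other inputs are independent and have a bounded density. By (A.5),
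$$\sum_{y_i\ne y_Q}\psi_z(x_i)\le C/\gamma$$
with probability at least $1-\gamma/4$, where $C$ does not depend on $L$ or $R$. By (2) and (A.3),
$$\Big|\sum_i\alpha_iy_iw(x_i)\psi_z(x_i)\Big|\le2\Lambda^{\theta-a/3}\le1.$$
Take $L>3^d(1+C/\gamma)/w_0$. Then one of the $L$ flipped samples has $\alpha_i<1$, and so $f^*f(x_i)\le-1$. ∎

**The proof of Lemma 4.** If the lemma is false, there is a sequence as above with $\Delta\to0$. Since $\eta\ne\frac12$ almost surely,

$$\mathbb E\,P_X(f^*f<0)\to0. \tag{A.10}$$

Lemma A.3 then gives $\mathbb E\,P_X(|f|\le1)\ge c$. Let $E=\{|f|\le1,\ |f'|\le1\}$. By independence and Jensen's inequality, $\mathbb E\,P_X(E)\ge8\gamma$ for a constant $\gamma>0$. Take $R$ and the cells from Lemma A.4.

*Step 1: $f-f'$ varies slowly on many cells.* Let $\mathcal G$ be the event that $P_X(E)\ge\gamma$ and that the conclusion of Lemma A.1 holds. Work on $\mathcal G$.

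The function $u$ is a combination of kernel functions at the $2m$ inputs. It therefore has the least norm among functions with the same values there. Lagrange interpolation and (F1) give $\|u\|_K\le\Lambda^{C}\|u\|_\infty$. So there is a polynomial $p$ of degree at most $C'k$ with
$$\tau:=\|u-wp\|_\infty\le\Lambda^{-1}\|u\|_\infty.$$
By (A.4), $|u|\le3$ on $E$. Then (F2) gives $\|u\|_\infty\le C^k(3+\tau)$, and hence $\tau\to0$ uniformly.

Apply Lemma A.2 to $p$, with an exceptional set $E_0$ of $P_X$-mass at most $\gamma$. On each cell that meets $E\setminus E_0$, we have $|\nabla(wp)|\le C/r$. Cut every cell into $R_1^d$ equal small cubes, where $R_1$ is a large constant. Within those cells, $f-f'$ then varies by at most $\frac12$ on each small cube.

*Step 2: the second run serves as a reference.* Let $q(x)$ be the small cube containing $x$, and put
$$A(x)=\{z\in q(x):f^*(z)=f^*(x),\ f^*f'(z)\le f^*f'(x)\}.$$
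Call $x$ low if $P_X(A(x))\le\vartheta|q(x)|$, where $\vartheta=\gamma/(2\bar\rho R^d)$. In a small cube $q$, the low points with a given value of $f^*$ have mass at most $\vartheta|q|$. So all low points together have mass at most $2\vartheta$.

The set of low points is independent of the first sample. The cells that contain a low point of that sample therefore have expected mass at most $2\vartheta m\bar\rho r^d\le\gamma$.

*Step 3: conclusion.* Call a cell good if $\mathcal G$ holds and the cell meets $E\setminus E_0$, is marked, and contains no low point of the first sample. Each of these four requirements removes expected mass at most $\gamma+o(1)$ from $E$. So the good cells have expected mass at least $3\gamma$.

Let $x_i$ mark a good cell. For every $z\in A(x_i)$,
$$f^*f(z)=f^*f'(z)+f^*(f-f')(z)\le f^*f(x_i)+\tfrac12\le-\tfrac12.$$
Since $x_i$ is not low, the cell contains misclassified mass at least $\vartheta(r/R_1)^d$. Its total mass is at most $\bar\rho r^d$. Summing over the good cells gives
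$$\mathbb E\,P_X(f^*f<0)\ge\frac{3\gamma\vartheta}{\bar\rho R_1^d},$$
which contradicts (A.10). ∎
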